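\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Radd}{R_X^{\mathrm{add}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Tail Conditions for Incremental Refinement\\ over a Gaussian Test Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The additive rate-distortion function (ARDF) of a scalar source under squared error describes a Gaussian test channel followed by optimal estimation. \O stergaard and Zamir stated that, for every source of finite variance, the ARDF has the Gaussian slope at zero rate and independently encoded low-rate refinements are asymptotically efficient. We determine exactly when these properties hold. The first needs more than finite variance, and the second needs less.

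For a source $X$ of finite variance $\sigma^2$, the ARDF has a nonzero one-sided slope at zero rate if and only if $t^4\,\Prb(|X|>t)/\ln t$ tends to a finite limit $c$. The slope is then $-2\sigma^2/(4\sigma^4+c)$, which is the Gaussian value only when $c=0$. We also find the exact condition for the derivative of the ARDF to converge to the Gaussian value. Among sources with a finite logarithmic moment, independent refinements are asymptotically efficient if and only if the source is in the domain of attraction of the normal law. For $0<\alpha<2$, the efficiency of $k$ refinements tends to $k^{\alpha/2-1}$ for all $k$ if and only if the tail of $|X|$ is regularly varying with index $-\alpha$. Finally, we compute the multiplicative rate loss of the ARDF at zero rate for all sources of finite variance, and show that it equals $2/(2-\alpha)$ for these regularly varying tails.
\end{abstract}

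\section{Introduction}

The rate-distortion function (RDF) of a real source $X$ under squared error,
\begin{equation}
R_X(D)=\inf\{I(X;U):\ \E(X-U)^2\le D\},
\end{equation}
can seldom be evaluated. One obtains a tractable upper bound by fixing the test channel: add independent noise to $X$, and estimate $X$ from the sum. The resulting curve is Zamir's additive RDF (ARDF)~\cite{zamir}. With Gaussian noise it lies within half a bit of the RDF, and this leads to universal bounds for Wyner--Ziv coding~\cite{zamir} and successive refinement~\cite{lb}. The same curve has recently appeared in quantization with an unknown metric~\cite{hop}. A half-bit guarantee says little when the rate itself is small, so low resolution requires a separate analysis.

Such an analysis was given by \O stergaard and Zamir~\cite{oz}, using the relation between mutual information and minimum mean squared error (I-MMSE) of Guo et al.~\cite{gsv}. For an arbitrary source of variance $\sigma^2$, they state that the derivative of the ARDF tends to the Gaussian value $-1/(2\sigma^2)$ at zero rate~\cite[Lemma~1]{oz}. They also show that $k$ independent Gaussian descriptions asymptotically carry $k$ times the information of one~\cite[Lemma~3]{oz}, and they argue that the ratio of the ARDF to the RDF is unbounded over Gaussian mixtures. \O stergaard, Erez and Zamir~\cite{oez} later gave further sufficient conditions for the efficiency of independent encodings. Wu et al.~\cite{wgv} extended the underlying first-order formula for the mutual information to inputs that vary with the signal-to-noise ratio (SNR). We know of no necessary and sufficient condition for either the slope or the efficiency.

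The slope depends on the behavior of the MMSE at zero SNR. The strongest statement that we know on this point is~\cite[Props.~7 and~9]{gwsv}, according to which $K+1$ finite moments give $K$ right derivatives at zero. We will see that this is incorrect for every $K\geq1$. Correspondingly, \cite[Lemma~1]{oz} fails for sources as simple as Student's $t$ with three degrees of freedom. The results of~\cite{gwsv} at positive SNR, which we use, are not affected.

In this paper we replace the finite-variance hypothesis of~\cite{oz} by exact conditions, for scalar sources without side information. For finite variance, Theorem~\ref{th:slope} characterizes the sources with Gaussian slope and identifies every other nonzero slope. For sources with $2K$ moments, Theorem~\ref{th:order} gives the exact condition for the low-SNR expansion of the MMSE to order $K$. For sources with a logarithmic moment, Theorem~\ref{th:eff} shows that unconditional refinement is asymptotically efficient precisely on the domain of attraction of the normal law, and it gives the limiting efficiency for heavier, regularly varying tails. Theorem~\ref{th:loss} evaluates the multiplicative rate loss at zero rate for those tails and for all sources of finite variance.

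The main device is to cut the channel output at the level where rare large source values become more likely than large noise values. This threshold is familiar from the estimation of sparse normal means~\cite{dj}. The closest precedent for our expansions is the work of Bobkov, Chistyakov and G\"otze~\cite{bcg} on the entropic central limit theorem, where a cut of the same kind separates a polynomial in the moments from a remainder governed by the tails.

\section{Background}

We fix the notation and collect the known facts used later. Throughout, $X$ is a nonconstant real random variable and information is measured in nats. If $X$ has finite variance $\sigma^2$, we take $\E X=0$; none of our tail conditions is changed by a shift. We write $\E[Z;B]$ for $\E[Z\one_B]$, and $a\sim b$ for $a/b\to1$.

\subsection{The ARDF and the I-MMSE Relation}

Let $Y=\sqrt\gamma X+N$, where $N$ is standard Gaussian and independent of $X$. Put
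\[
I(\gamma)=I(X;Y),\qquad V=\E\big[(X-\E[X|Y])^2\,\big|\,Y\big],\qquad \mmse(\gamma)=\E V .
\]
As in~\cite{oz}, the ARDF is defined without time sharing, by $\Radd(\mmse(\gamma))=I(\gamma)$. For every $X$, the MMSE is finite and smooth on $\gamma>0$, with~\cite[Props.~4, 7 and~9]{gwsv}
\begin{equation}\label{eq:deriv}
\mmse'(\gamma)=-\E V^2<0 .
\end{equation}
If $\E\ln(1+|X|)<\infty$, then $I(\gamma)$ is finite and
\begin{equation}\label{eq:immse}
I(\gamma)=\frac12\int_0^\gamma\mmse(u)\,du ;
\end{equation}
see~\cite{gsv} for finite variance and~\cite{wv} for the general case. When the variance is finite, the \emph{distortion gain}
\[
G(\gamma)=\sigma^2-\mmse(\gamma)=\E\big[\E[X|Y]^2\big]
\]
tends to zero with $\gamma$, and $I(\gamma)\sim\gamma\sigma^2/2$~\cite{gsv}. The best linear estimator has gain $G_{\rm lin}(\gamma)=\gamma\sigma^4/(1+\gamma\sigma^2)\le G(\gamma)$.

\subsection{Tails and Regular Variation}

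Define
\[
p(t)=\Prb(|X|>t),\qquad T(t)=\E[X^2;|X|>t],\qquad W(t)=\E\min(X^2,t^2).
\]
A positive function $h$ is regularly varying with index $\rho$, written $h\in\mathrm{RV}_\rho$, if $h(\lambda x)/h(x)\to\lambda^\rho$ for all $\lambda>0$. The limit is taken at infinity for functions of $t$, and at zero for functions of the SNR or of the gain. We use Karamata's theorem, the monotone density theorem, and the rules for inverses and compositions~\cite[Ch.~1]{bgt}. For finite variance, Fubini's theorem gives
\begin{equation}\label{eq:pT}
T(t)=t^2p(t)+2\int_t^\infty u\,p(u)\,du,\qquad
p(t)=\frac{T(t)}{t^2}-2\int_t^\infty \frac{T(u)}{u^3}\,du .
\end{equation}
Thus, for $\alpha>2$, we have $p\in\mathrm{RV}_{-\alpha}$ if and only if $T\in\mathrm{RV}_{2-\alpha}$, and then $T\sim\alpha t^2p/(\alpha-2)$. For $0<\alpha<2$, we have $p\in\mathrm{RV}_{-\alpha}$ if and only if $W\in\mathrm{RV}_{2-\alpha}$, and then $W\sim2t^2p/(2-\alpha)$. Finally, $W\in\mathrm{RV}_0$ if and only if $t^2p(t)/W(t)\to0$, which is the classical criterion for $X$ to be in the domain of attraction of the normal law~\cite[Sec.~8.3]{bgt}.

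We say that $X$ satisfies $(\mathrm M_\alpha)$ if $\E|X|^r<\infty$ for all $0<r<\alpha$. For a given $\alpha$ and $0<\gamma<1$, we set
\begin{equation}
\ell=\ln(1/\gamma),\qquad t_\gamma=\sqrt{\alpha\ell/\gamma}.
\end{equation}
The map $\gamma\mapsto t_\gamma$ is a decreasing bijection onto $(0,\infty)$ and belongs to $\mathrm{RV}_{-1/2}$.

\section{Incremental Refinements of General Sources}

All proofs are in the appendix.

\subsection{The Slope at Zero Rate}

The slope at $D=\sigma^2$ can mean the one-sided derivative at that point or, as in~\cite{oz}, the limit of the derivative. These two notions lead to different conditions.

\begin{theorem}\label{th:slope}
Let $X$ have finite variance $\sigma^2$.
\begin{enumerate}
\item[(a)] The left derivative of $\Radd$ at $\sigma^2$ exists and is nonzero if and only if $c=\lim_{t\to\infty}t^4p(t)/\ln t$ exists and is finite. It then equals
\begin{equation}
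-\frac{2\sigma^2}{4\sigma^4+c}.
\end{equation}
\item[(b)] We have $\lim_{D\uparrow\sigma^2}\frac{d}{dD}\Radd(D)=-1/(2\sigma^2)$ if and only if
\begin{equation}\label{eq:window}
\Prb\Big(t<|X|\le t+\frac{t}{\sqrt{\ln t}}\Big)=o\Big(\frac{\sqrt{\ln t}}{t^4}\Big),\qquad t\to\infty .
\end{equation}
\item[(c)] Let $2<\alpha<4$. The function $\Delta\mapsto\Radd(\sigma^2-\Delta)$ is in $\mathrm{RV}_{2/(\alpha-2)}$ if and only if $p\in\mathrm{RV}_{-\alpha}$, and then $G(\gamma)\sim T(t_\gamma)$. In particular, if $p(t)\sim Ct^{-\alpha}$ with $C>0$, then
\begin{equation}\label{eq:power}
\Radd(\sigma^2-\Delta)\sim\frac{\alpha\sigma^2}{\alpha-2}
\Big(\frac{(\alpha-2)\Delta}{\alpha C}\Big)^{2/(\alpha-2)}\ln\frac1\Delta,\qquad \Delta\downarrow0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Every slope in $[-1/(2\sigma^2),0]$ occurs. Student's $t$ with three degrees of freedom has slope zero, by (c). A finite fourth moment implies~\eqref{eq:window} but is not necessary, as Student's $t$ with four degrees of freedom shows. A source with masses proportional to $j^{3/4}16^{-j}$ at $\pm2^j$, $j\ge1$, has $c=0$ and violates~\eqref{eq:window}. Its ARDF has the Gaussian one-sided slope, but the derivative does not converge.
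\end{remark}

The intuition is as follows. If $p(t)$ is about $t^{-\alpha}$, large source values contribute about $\gamma^{\alpha/2}$ to the density of $Y$. This overtakes the noise density near $|y|=\sqrt{\alpha\ell}$. Values beyond $t_\gamma$ are therefore recovered with small relative error, and their energy $T(t_\gamma)$ is added to the gain.

To make this precise, let $\mu_j=\E X^j$, and define the Hermite polynomials by $e^{ay-a^2/2}=\sum_j a^jH_j(y)/j!$. Define polynomials $\Psi_j$ and numbers $g_j$ by the identity of formal power series
\begin{equation}\label{eq:formal}
\sum_{j\ge0}\eps^j\Psi_j(y)=
\frac{\big(\sum_{j\ge1}\eps^j\mu_{j+1}H_j(y)/j!\big)^2}{\sum_{j\ge0}\eps^j\mu_jH_j(y)/j!},
\qquad g_j=\E\Psi_{2j}(N).
\end{equation}
The number $g_j$ involves no moment of order above $2j$. These are the usual low-SNR coefficients~\cite{gwsv}; for example, $g_1=\sigma^4$ and $g_2=\mu_3^2/2-\sigma^6$.

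\begin{lemma}\label{lem:gain}
Let $X$ have finite variance and satisfy $(\mathrm M_\alpha)$, where $\alpha\ge2$. For each $0<\eta<1/(5\alpha)$ there is a $\theta>0$ such that, for all small $\gamma$,
\begin{equation}\label{eq:sandwich}
(1-3\eta)\,T\big((1+2\eta)t_\gamma\big)-\gamma^{\frac\alpha2-1+\theta}
\le G(\gamma)-\!\!\sum_{1\le j\le\frac\alpha2-1}\!\! g_j\gamma^j
\le T\big((1-2\eta)t_\gamma\big)+\gamma^{\frac\alpha2-1+\theta}.
\end{equation}
\end{lemma}

The lemma assumes no regularity of the tail. It can therefore be used in both directions, and at every order.

\begin{theorem}\label{th:order}
Let $K\ge1$ be an integer, let $\E X^{2K}<\infty$, and let $0\le c<\infty$. Then
\begin{equation}\label{eq:order}
\mmse(\gamma)=\sigma^2-\sum_{j=1}^Kg_j\gamma^j-\frac{(K+1)\,c}{K(4K+4)^K}\,\gamma^K+o(\gamma^K)
\end{equation}
if and only if $t^{2K+2}p(t)/(\ln t)^K\to c$.
\end{theorem}

\begin{remark}
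Suppose that $p(t)\sim t^{-2K-1}$, so that $\E|X|^{K+1}<\infty$. By Lemma~\ref{lem:gain}, $G(\gamma)-\sum_{j<K}g_j\gamma^j$ is asymptotic to a positive multiple of $(\gamma/\ell)^{K-1/2}$. Hence the MMSE does not have $K$ right derivatives at zero, contrary to~\cite[Prop.~7]{gwsv}.
\end{remark}

\subsection{Efficiency of Unconditional Refinements}

Let $Y_i=\sqrt\gamma X+N_i$, $i=1,\dots,k$, with independent standard Gaussian noises. Their sum is a sufficient statistic, so together they act as one description of SNR $k\gamma$~\cite[Lemma~2]{oz}. The efficiency of encoding them separately is the ARDF at their joint distortion divided by their sum-rate:
\begin{equation}
e_k(\gamma)=\frac{I(X;Y_1,\dots,Y_k)}{\sum_{i}I(X;Y_i)}=\frac{I(k\gamma)}{kI(\gamma)} .
\end{equation}
By~\cite[Lemma~3]{oz}, finite variance implies $e_k(\gamma)\to1$.

\begin{theorem}\label{th:eff}
Let $\E\ln(1+|X|)<\infty$, and let $\gamma\to0$.
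\begin{enumerate}
\item[(a)] For each fixed $k\ge2$, $e_k(\gamma)\to1$ if and only if $X$ is in the domain of attraction of the normal law.
\item[(b)] Let $0<\alpha<2$. Then $e_k(\gamma)\to k^{\alpha/2-1}$ for all $k$ if and only if $p\in\mathrm{RV}_{-\alpha}$.
\end{enumerate}
If the conditions in (b) hold, or if those in (a) hold with infinite variance and we set $\alpha=2$, then
\begin{equation}\label{eq:Iasym}
I(\gamma)\sim\frac\gamma2\,W(t_\gamma)=\frac12\,\E\min\big(\gamma X^2,\ \alpha\ln(1/\gamma)\big).
\end{equation}
\end{theorem}

For example, Student's $t$ with two degrees of freedom has infinite variance and limiting efficiency one. A standard Cauchy source has $I(\gamma)\sim(2/\pi)\sqrt{\gamma\ln(1/\gamma)}$ and limiting efficiency $1/\sqrt k$. The theorem rests on the following counterpart of Lemma~\ref{lem:gain}.

\begin{lemma}\label{lem:info}
Let $X$ have infinite variance and satisfy $(\mathrm M_\alpha)$, where $0<\alpha\le2$. For each $\eta>0$, as $\gamma\to0$,
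\begin{equation}\label{eq:info}
(1-o(1))\frac\gamma2W(t_\gamma)\le I(\gamma)\le
(1+\eta+o(1))\frac\gamma2W(t_\gamma)+2\gamma^{(1+\eta)\alpha/2}+2\int_{t_\gamma}^\infty p(u)\frac{du}u .
\end{equation}
\end{lemma}

\subsection{The Multiplicative Rate Loss at Zero Rate}

We now compare the ARDF with the true RDF. For a centered source, let
\[
\sigma_*^2=\sup_{u\ne0}\frac{2}{u^2}\ln\E e^{uX}\in[\sigma^2,\infty].
\]
This is finite exactly when $X$ is sub-Gaussian. For a source of infinite variance, zero rate corresponds to $D\to\infty$.

\begin{theorem}\label{th:loss}
\begin{enumerate}
\item[(a)] If $X$ has finite variance, then $\lim_{D\uparrow\sigma^2}\Radd(D)/R_X(D)=\sigma_*^2/\sigma^2$, whether $\sigma_*$ is finite or not.
\item[(b)] If $p\in\mathrm{RV}_{-\alpha}$ with $0<\alpha<2$, then $\lim_{D\to\infty}\Radd(D)/R_X(D)=2/(2-\alpha)$.
\end{enumerate}
\end{theorem}

The sub-Gaussian case of (a) combines Theorem~\ref{th:slope} with the known slope $-1/(2\sigma_*^2)$ of the RDF. That slope goes back to Verd\'u's variational formula~\cite{verdu}, and appears explicitly in the study of Gaussian mixtures by Wang and G\"und\"uz~\cite[Thm.~3]{wg}. For the two-component mixture of~\cite{oz}, it gives the loss $\sigma_1^2/\sigma^2$, where $\sigma_1^2$ is the larger component variance. The case $\sigma_*=\infty$ needs a different argument, because both slopes can vanish. Note that the loss is not monotone in the weight of the tail: it is $1$ for a Gaussian source, infinite for a Laplacian source, and $2$ for a Cauchy source.

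\subsection{When Linear Estimation Suffices}

The second assertion of~\cite[Lemma~3]{oz} is that $k$ descriptions increase the inverse distortion by $k\gamma+o(\gamma)$. It is derived there from the optimality of linear estimation at low SNR. Both properties have the same exact range.

\begin{corollary}\label{cor:lin}
Let $X$ have finite variance, and fix $k\ge1$. The following are equivalent:
(i) $p(t)=o(t^{-4}\ln t)$;
(ii) $G_{\rm lin}(\gamma)/G(\gamma)\to1$ as $\gamma\to0$;
(iii) $\gamma^{-1}\big[1/\mmse(k\gamma)-1/\sigma^2\big]\to k$ as $\gamma\to0$.
\end{corollary}

For the sources of Theorem~\ref{th:slope}(c), independent descriptions are thus asymptotically efficient, but a linear decoder obtains a vanishing fraction of their gain.

\appendix

Write $\eps=\sqrt\gamma$, $A=\eps X$ and $f(y)=\E[X|Y=y]$. Let $\varphi$ be the standard Gaussian density, and put $\Lambda_a(y)=e^{ay-a^2/2}=\varphi(y-a)/\varphi(y)$. The density of $Y$ is $q=\varphi\,\E\Lambda_A$. Limits are taken as $\gamma\to0$ unless stated otherwise, and $\tO(x)$ denotes a quantity that is $O(x\gamma^{-\nu})$ for every $\nu>0$.

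For a centered source of finite variance, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
q\ge e^{-\gamma\sigma^2/2}\varphi .
\end{equation}
Let $X'$ be an independent copy of $X$. Since $\int\Lambda_a\Lambda_{a'}\varphi=e^{aa'}$, every bounded $h$ of bounded support then satisfies
\begin{equation}\label{eq:replica}
\E\big[\E[h(X)|Y]^2\big]=\int\frac{(\E[h(X)\Lambda_A])^2\varphi^2}{q}
\le e^{\gamma\sigma^2/2}\,\E\big[h(X)h(X')e^{\gamma XX'}\big].
\end{equation}
We also use the standard bound, valid for any channel and any output law $Q$,
\begin{equation}\label{eq:golden}
I(X;Y)=\E\,\KL(P_{Y|X}\|P_Y)\le\E\,\KL(P_{Y|X}\|Q).
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gain}]
Call a quantity \emph{negligible} if it is $O(\eps^{\alpha-2+\theta})$ for some $\theta>0$. Let $\Pi$ be the polynomial in~\eqref{eq:sandwich}, and put $b_\pm=(1\pm\eta)\sqrt{\alpha\ell}$. For fixed $s\ge0$,
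\begin{equation}\label{eq:gtail}
\E[|N|^s;|N|>b_\pm-1]=\tO\big(\eps^{\alpha(1\pm\eta)^2}\big),
\end{equation}
which is negligible because $\alpha(1-\eta)^2>\alpha-2$. Comparison with $\E|A|^r=O(\eps^r)$, for $r$ close to $\alpha$, gives
\begin{equation}\label{eq:mom}
\E[|A|^s;|A|>1]=\tO(\eps^\alpha)\quad(s<\alpha),\qquad
\E[|A|^s;|A|\le1]=\tO(\eps^\alpha)\quad(s\ge\alpha).
\end{equation}
The first bound also holds for $s=\alpha=2$, since the variance is finite. Put
\[
L_0=\E[\Lambda_A;|A|\le1],\qquad M_0=\E[X\Lambda_A;|A|\le1],
\]
and define $L_1,M_1$ in the same way on $\{|A|>1\}$. With $L=L_0+L_1$ and $M=M_0+M_1$, we have $q=L\varphi$ and $f=M/L$.

\emph{Step 1: small source values.} Cauchy's estimate on the circle of radius $2$ gives, for $|a|\le1$ and every $J\ge0$,
\[
\Big|\Lambda_a(y)-\sum_{j\le J}a^jH_j(y)/j!\Big|\le|a|^{J+1}e^{2|y|+2}.
\]
For $|y|\le b_+$, the factor $e^{2|y|+2}$ and every fixed polynomial in $y$ are $\tO(1)$. Let $n\ge0$ be the integer with $n+1<\alpha\le n+2$. By~\eqref{eq:mom}, uniformly for $|y|\le b_+$,
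\[
L_0=\sum_{j\le n+1}\frac{\eps^j\mu_jH_j}{j!}+\tO(\eps^\alpha),\qquad
M_0=\sum_{j\le n}\frac{\eps^j\mu_{j+1}H_j}{j!}+\tO(\eps^{\alpha-1}).
\]
Since $\mu_1=0$, we have $L_0=1+\tO(\eps^2)$ and $f_0:=M_0/L_0=\tO(\eps)$. Expanding $1/L_0$ as a geometric series gives $M_0^2/L_0=\sum_{j\le n}\eps^j\Psi_j+\tO(\eps^{\alpha-1})$. The series~\eqref{eq:formal} is invariant under $(\eps,y)\mapsto(-\eps,-y)$, so $\Psi_j$ is odd for odd $j$. Also $n\ge\alpha-2$, and terms with $j>\alpha-2$ are negligible. Using~\eqref{eq:gtail}, we conclude that $\int_{|y|\le b_\pm}(M_0^2/L_0)\varphi-\Pi$ is negligible for both signs.

\emph{Step 2: small outputs.} From $M^2/L\ge2f_0M-f_0^2L$ and $L\ge L_0$,
\[
2f_0M_1-f_0^2L_1\le\frac{M^2}{L}-\frac{M_0^2}{L_0}\le2f_0M_1+\frac{M_1^2}{L_0}.
\]
Both $\int|M_1|\varphi$ and $\sup|M_1|\varphi$ are at most $\E[|X|;|A|>1]=\tO(\eps^{\alpha-1})$, and $\int L_1\varphi=\tO(\eps^\alpha)$. So the terms containing $f_0$ have negligible integrals against $\varphi$ over $|y|\le b_+$. Moreover,
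\[
\int_{|y|\le b_-}M_1^2\varphi\le\frac{\tO(\eps^{2\alpha-2})}{\varphi(b_-)}
=\tO\big(\eps^{2\alpha-2-\alpha(1-\eta)^2}\big)
\]
is negligible. Hence, up to negligible terms,
\begin{equation}\label{eq:center}
\E[f(Y)^2;|Y|\le b_-]\le\Pi\le\E[f(Y)^2;|Y|\le b_+].
\end{equation}

\emph{Step 3: large outputs, upper bound.} By Jensen's inequality, $\E[f(Y)^2;|Y|>b_-]\le\E[X^2;|Y|>b_-]$. Splitting at $|X|=1/\eps$ and $|X|=(1-2\eta)t_\gamma$ bounds this by
\[
\sigma^2\,\Prb(|N|>b_--1)+T(1/\eps)\,\Prb(|N|>\eta\sqrt{\alpha\ell})+T((1-2\eta)t_\gamma).
\]
The first term is negligible by~\eqref{eq:gtail}. The second is $\tO(\eps^{\alpha-2+\alpha\eta^2})$ by~\eqref{eq:mom}. With~\eqref{eq:center}, this proves the upper bound.

\emph{Step 4: large outputs, lower bound.} Let $F=\{|Y|>b_+\}$ and $S=\E[Y^2;F]$. We have $\eps f(Y)=Y-\E[N|Y]$ and $(u-v)^2\ge(1-\eta)u^2-v^2/\eta$. Therefore
\[
\gamma\,\E[f(Y)^2;F]\ge(1-\eta)S-\eta^{-1}\E[N^2;F].
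\]
On $F$, either $|N|\le\eta b_+$, or $|A|\le1$, or both of these fail. Accordingly,
\[
\E[N^2;F]\le\eta^2S+\E[N^2;|N|>b_+-1]+\Prb(|A|>1)\,\E[N^2;|N|>\eta b_+].
\]
By~\eqref{eq:gtail} and~\eqref{eq:mom}, the last two terms are negligible even after division by $\gamma$. Finally, if $|X|>(1+2\eta)t_\gamma$ and $|N|\le\ell^{1/4}$, then $|Y|\ge(1-o(1))|A|>b_+$. Thus $S\ge(1-o(1))\gamma T((1+2\eta)t_\gamma)$. It follows that, up to a negligible term, $\E[f(Y)^2;F]\ge(1-3\eta)T((1+2\eta)t_\gamma)$. With~\eqref{eq:center}, this proves the lower bound. Constants in the error terms are absorbed by decreasing $\theta$.
\end{IEEEproof}

For the converse statements we must first recover $(\mathrm M_\alpha)$ from the gain.

\begin{lemma}\label{lem:boot}
Let $K\ge1$ be an integer, $\E X^{2K}<\infty$ and $2K<\beta\le2K+2$. If $G(\gamma)-\sum_{j<K}g_j\gamma^j=\tO(\gamma^{\beta/2-1})$, then $X$ satisfies $(\mathrm M_\beta)$.
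\end{lemma}

\begin{IEEEproof}
Let $\alpha=\sup\{r:\E|X|^r<\infty\}\ge2K$, and suppose that $\alpha<\beta$. Lemma~\ref{lem:gain} applies with this $\alpha$, and its polynomial is $\sum_{j<K}g_j\gamma^j$. Its lower bound gives $T((1+2\eta)t_\gamma)=O(\gamma^{\alpha/2-1+\theta})$ for some $\theta>0$. Since $\gamma=t_\gamma^{-2+o(1)}$, we get $p(t)\le T(t)/t^2=O(t^{-\alpha-\theta})$. This contradicts the definition of $\alpha$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:order}]
Put $\alpha=2K+2$ and $d=(K+1)c/(K(2\alpha)^K)$. The tail condition implies $(\mathrm M_\alpha)$ directly, and~\eqref{eq:order} implies it by Lemma~\ref{lem:boot}. In either case~\eqref{eq:sandwich} holds, with polynomial $\sum_{j\le K}g_j\gamma^j$ and error $o(\gamma^K)$.

Let $h(t)=t^{2K}T(t)/(2\alpha\ln t)^K$. Since $t_\gamma^{-2}\ln t_\gamma\sim\gamma/(2\alpha)$, for each fixed $\lambda>0$ we have
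\[
\gamma^{-K}T(\lambda t_\gamma)=(\lambda^{-2K}+o(1))\,h(\lambda t_\gamma).
\]
Divide~\eqref{eq:sandwich} by $\gamma^K$, take upper and lower limits, and let $\eta\to0$. This shows that~\eqref{eq:order} holds if and only if $h(t)\to d$, that is, $t^{2K}T(t)/(\ln t)^K\to(K+1)c/K$. The two identities in~\eqref{eq:pT} show that this is equivalent to $t^{2K+2}p(t)/(\ln t)^K\to c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:slope}(a) and (c)]
The difference quotient of $\Radd$ at $\sigma^2$ is $-I(\gamma)/G(\gamma)$. Recall that $I(\gamma)\sim\gamma\sigma^2/2$ and $G\ge G_{\rm lin}$. The quotient therefore has a nonzero limit if and only if $G(\gamma)/\gamma\to\sigma^4+c/4$ for some $0\le c<\infty$. Theorem~\ref{th:order} with $K=1$ now gives (a).

For (c), we have $\Radd(\sigma^2-\Delta)\sim\sigma^2G^{-1}(\Delta)/2$, so the condition on the ARDF is equivalent to $G\in\mathrm{RV}_{\alpha/2-1}$. The condition on $p$ is equivalent to $\gamma\mapsto T(t_\gamma)$ being in $\mathrm{RV}_{\alpha/2-1}$. Either condition implies $(\mathrm M_\alpha)$, the former by Lemma~\ref{lem:boot}. So~\eqref{eq:sandwich} holds, with an empty polynomial, and its error is of smaller order than whichever function is assumed regularly varying. Also $(1\pm2\eta)t_\gamma=t_{\gamma'}$ with $\gamma'\sim(1\pm2\eta)^{-2}\gamma$. Letting $\eta\to0$ gives $G(\gamma)\sim T(t_\gamma)$ in either case, which proves the equivalence. To obtain~\eqref{eq:power}, eliminate $t_\gamma$ from $\Delta\sim\alpha Ct_\gamma^{2-\alpha}/(\alpha-2)$ and $I(\gamma)\sim\alpha\sigma^2t_\gamma^{-2}\ln t_\gamma$.
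\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:slope}(b)]
By~\eqref{eq:deriv} and~\eqref{eq:immse}, the derivative of the ARDF is $-\E V/(2\E V^2)$. Since $\E V\to\sigma^2$, it tends to $-1/(2\sigma^2)$ if and only if $\E V^2\to\sigma^4$, or equivalently $\E(V-\sigma^2)^2\to0$.

Let $B=\{|A|>\sqrt\ell/4\}$. Write $q=q_0+q_1$, where $q_0(y)=\E[\varphi(y-A);B^c]$ and $q_1(y)=\E[\varphi(y-A);B]$. For $|y|\le3\sqrt\ell$, we have $\Lambda_A(y)=1+o(1)$ on $\{|A|\le1/\ell\}$, and $\Lambda_A(y)\le\gamma^{-3/4}$ on $B^c$. Also $\Prb(|A|>1/\ell)\le\sigma^2\gamma\ell^2$. Hence
\begin{equation}\label{eq:core}
q_0(y)\sim\E[\varphi(y-A);|A|\le1/\ell]\sim\varphi(y)\qquad\text{uniformly for }|y|\le3\sqrt\ell .
\end{equation}

\emph{Sufficiency.} Assume~\eqref{eq:window}. Covering $(t,2t]$ by $O(\sqrt{\ln t})$ windows and summing dyadically gives $p(t)=o(t^{-4}\ln t)$. So $\E|X|^3<\infty$ and $\Prb(B)=o(\gamma^2)$. For $t\ge\sqrt\ell/(4\eps)$, the window in~\eqref{eq:window} has length at least $1/(4\eps)$ and probability $o(\gamma^2\ell^{-3/2})$, uniformly in $t$. Partitioning the range of $A$ on $B$ into intervals of length $1/4$, we obtain
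\[
\sup_yq_1(y)\le\kappa\qquad\text{for some }\kappa=o(\gamma^2\ell^{-3/2}).
\]
We may enlarge $\kappa$ so that $\kappa\ge\gamma^3$. Define $b>0$ by $\varphi(b)=\kappa$. Then $2\sqrt\ell\le b\le3\sqrt\ell$ for small $\gamma$.

On $\{|Y|>b\}$ we use $\gamma V\le\E[N^2|Y]$. Splitting according to $B$, and using~\eqref{eq:core},
\begin{align*}
\gamma^2\E[V^2;|Y|>b]&\le\E[N^4;|Y|>b]\\
&\le3\Prb(B)+(4\sqrt\ell)^4\int_{b<|y|\le3\sqrt\ell}q_0+\E\big[N^4;|N|>\tfrac{11}4\sqrt\ell\big]\\
&=O(\ell^2\kappa/b)+o(\gamma^2)=o(\gamma^2).
\end{align*}
On $\{|Y|\le b\}$ we use $V\le V_0+V_1$, where $V_0=\E[X^2\one_{B^c}|Y]$ and $V_1=\E[X^2\one_B|Y]$. There we have $\gamma V_1\le2b^2q_1(Y)/q(Y)+2\E[N^2\one_B|Y]$. By~\eqref{eq:jensen}, $q\ge\varphi/2$, so
\[
\gamma^2\E[V_1^2;|Y|\le b]\le16b^4\kappa^2\int_{-b}^b\frac{dy}{\varphi(y)}+24\Prb(B)
=O(b^3\kappa)+o(\gamma^2)=o(\gamma^2).
\]
For $|u|\le\ell/16$ we have $e^u\le1+|u|\gamma^{-1/16}$. Thus~\eqref{eq:replica} gives
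\[
\E V_0^2\le e^{\gamma\sigma^2/2}\big(\sigma^4+\gamma^{15/16}(\E|X|^3)^2\big)\to\sigma^4 .
\]
By Minkowski's inequality, $\limsup\E V^2\le\sigma^4$. The matching lower bound is $\E V^2\ge(\E V)^2$.

\emph{Necessity.} Suppose that~\eqref{eq:window} fails. After replacing $X$ by $-X$ if needed, there are $c_0>0$ and a sequence $t\to\infty$ along which
\[
w:=\Prb\big(t<X\le t+t/\sqrt{\ln t}\big)\ge c_0t^{-4}\sqrt{\ln t}.
\]
For $1\le s\le3$, take $\gamma=s^2t^{-2}\ln t$ and $y_s=\eps t=s\sqrt{\ln t}$. Uniformly in $s$, we have $\ell\sim2\ln t$, and eventually $y_s\le2.2\sqrt\ell$. The window corresponds to $A\in(y_s,y_s+s]$, so $q(y_s)\ge\varphi(3)w$.

At $s=3$ we have $\varphi(y_s)\le t^{-9/2}$, and so $q(y_s)/\varphi(y_s)\to\infty$. At $s=1$ we have $\varphi(y_s)=(2\pi t)^{-1/2}$ and $q_1\le\Prb(B)=O(t^{-2})$, so this ratio tends to $1$ by~\eqref{eq:core}. The ratio is continuous in $s$, so we can choose $s$ with $q(y_s)=2\varphi(y_s)$. For this choice,
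\[
q_1(y_s)\sim\varphi(y_s),\qquad\varphi(y_s)\ge\varphi(3)w/2 .
\]
Let $y_s\le y\le y_s+\ell^{-1/2}$. Values of $A$ with $|A-y_s|>4\sqrt\ell$ contribute at most $\varphi(3\sqrt\ell)=o(\varphi(y_s))$ to $q_1(y)$. For all other values, $\varphi(y-A)/\varphi(y_s-A)\in[e^{-5},e^5]$. Hence $q_1(y)$, $q(y)$ and $\varphi(y)$ all lie within constant factors of $\varphi(y_s)$. By~\eqref{eq:core}, both $B$ and $\{|A|\le1/\ell\}$ then have posterior probability bounded away from zero given $Y=y$. Therefore $V\ge c_1\ell/\gamma\ge c_2t^2$ at such $y$, and
\[
\E(V-\sigma^2)^2\ge c_3\,t^4\varphi(y_s)\ell^{-1/2}\ge c_4 ,
\]
where $c_1,\dots,c_4>0$ do not depend on $t$. This holds along a sequence $\gamma\to0$, which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:info}]
\emph{Upper bound.} Let $\mathcal C$ be the standard Cauchy law. By Jensen's inequality and $\pi<\sqrt{2\pi e}$,
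\begin{equation}\label{eq:cauchy}
\KL(\mathcal N(a,1)\|\mathcal C)\le\ln(2+a^2).
\end{equation}
On $\{|X|>t\}$ we have $2+A^2\le(2+\gamma t^2)X^2/t^2$, and so
\begin{equation}\label{eq:far}
\E[\ln(2+A^2);|X|>t]\le p(t)\ln(2+\gamma t^2)+2\int_t^\infty p(u)\frac{du}u .
\end{equation}
Apply~\eqref{eq:golden} with $Q=(1-\lambda)\mathcal N(0,1)+\lambda\mathcal C$, where $\lambda=\gamma^{(1+\eta)\alpha/2}$. When $|X|\le t_\gamma$, bound the divergence by $A^2/2+2\lambda$. Otherwise, bound it by $\ln(1/\lambda)+\ln(2+A^2)$. Since $\ln(1/\lambda)=(1+\eta)\gamma t_\gamma^2/2$ and $\gamma t_\gamma^2\to\infty$, the upper bound follows from~\eqref{eq:far}.

\emph{Lower bound.} Let $d(x)=\KL(P_{Y|X=x}\|P_Y)$, so that $I(\gamma)=\E d(X)$. Fix $\delta>0$ with $8\delta^2<\alpha$, and put $\tau=\delta\sqrt{\ell/\gamma}<t_\gamma$.

Let $X_\tau$ be $X$ conditioned on $|X|\le\tau$, with variance $v$ and gain $G_\tau$. For every fixed $u$, the Cauchy--Schwarz inequality gives
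\[
(\E[|X|;|X|\le\tau])^2\le2u^2+2p(u)\,\E[X^2;|X|\le\tau].
\]
Since $\E X^2=\infty$, it follows that $v\sim\E[X^2;|X|\le\tau]$. By $(\mathrm M_\alpha)$, $\gamma v=\tO(\gamma^{\alpha/2})$. Apply~\eqref{eq:replica} to the centered version of $X_\tau$, which is bounded by $2\tau$. Using $|e^z-1|\le|z|e^{|z|}$, we get
\[
G_\tau(\gamma)\le e^{\gamma v/2}\gamma v^2e^{4\delta^2\ell}=o(v).
\]
Now apply~\eqref{eq:golden} to $X_\tau$ with $Q=P_Y$, followed by~\eqref{eq:immse} and the monotonicity of the MMSE:
\begin{equation}\label{eq:low1}
\E[d(X);|X|\le\tau]\ge(1-p(\tau))\frac\gamma2\big(v-G_\tau(\gamma)\big)\sim\frac\gamma2\E[X^2;|X|\le\tau].
\end{equation}

For $|x|>\tau$, put $a=\eps|x|$, $w=\ell^{1/4}$ and $F=\{y:|y|>a-w\}$. Then $P_{Y|X=x}(F)\ge\Prb(|N|<w)\to1$, while
\[
P_Y(F)\le\Prb(|N|>a-2w)+\Prb(|A|>w)\le e^{-(a-2w)^2/2}+\tO(\gamma^{\alpha/2}).
\]
Since $a>\delta\sqrt\ell$, data processing gives, uniformly in such $x$,
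\[
d(x)\ge P_{Y|X=x}(F)\ln\frac1{P_Y(F)}-\ln2\ge\frac{1-o(1)}2\min(a^2,\alpha\ell).
\]
Integrating over $|x|>\tau$ and adding~\eqref{eq:low1} proves the lower bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:eff}]
If the variance is finite, both conditions in (a) hold and both conditions in (b) fail. Assume that it is infinite.

By~\eqref{eq:immse}, $I(\gamma)$ is increasing and $I(\gamma)/\gamma$ is decreasing. If $e_k\to1$ for one $k\ge2$, the same holds for all powers of $k$, and monotonicity gives $I\in\mathrm{RV}_1$. If $e_k\to k^{\alpha/2-1}$ for all $k$, then $I(\lambda\gamma)/I(\gamma)\to\lambda^{\alpha/2}$ for rational $\lambda$, and by monotonicity for all $\lambda$. The converses are immediate. It therefore suffices to show, for $0<\alpha\le2$, that $I\in\mathrm{RV}_{\alpha/2}$ if and only if $W\in\mathrm{RV}_{2-\alpha}$. This follows once we show that each of them implies~\eqref{eq:Iasym}.

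Suppose that $W\in\mathrm{RV}_{2-\alpha}$. Then $p(t)\le W(t)/t^2$ gives $(\mathrm M_\alpha)$. By Karamata's theorem, the integral in~\eqref{eq:info} is $O(W(t_\gamma)/t_\gamma^2)=O(\gamma W(t_\gamma)/\ell)$. Also $\gamma W(t_\gamma)=\gamma^{\alpha/2+o(1)}$. So the last two terms of~\eqref{eq:info} are $o(\gamma W(t_\gamma))$, and $\eta\to0$ gives~\eqref{eq:Iasym}.

Suppose that $I\in\mathrm{RV}_{\alpha/2}$. For small $\gamma$ we have $\Prb(|Y|\le2)>0.93$, whereas $\Prb(|Y|\le2\,|\,X=x)<0.03$ if $|x|>4/\eps$. By Pinsker's inequality, $\KL(P_{Y|X=x}\|P_Y)\ge1$ for such $x$. Thus $p(4/\eps)\le I(\gamma)$, which gives $(\mathrm M_\alpha)$. The lower bound in~\eqref{eq:info} now yields
\[
p(t_\gamma)\le W(t_\gamma)/t_\gamma^2\le3I(\gamma)/(\alpha\ell).
\]
As a function of $t_\gamma$, the right side is in $\mathrm{RV}_{-\alpha}$. By Karamata's theorem, the integral in~\eqref{eq:info} is $O(I(\gamma)/\ell)$. So the last two terms of~\eqref{eq:info} are $o(I(\gamma))$, and~\eqref{eq:Iasym} follows again.
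\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:loss}]
We begin with the chain-rule argument of~\cite{zamir}. Let $\E(X-U)^2\le D$, and take $N$ independent of $(X,U)$. Then $I(\gamma)=I(U;Y)+I(X;Y|U)\le I(X;U)+\gamma D/2$. Hence
\begin{equation}\label{eq:chain}
R_X(D)\ge I(\gamma)-\gamma D/2\qquad\text{for all }\gamma>0 .
\end{equation}
In particular, $R_X(D)>0$ for $D<\sigma^2$.

\emph{Part (a).} For a law $Q$ with mean $\mu_Q$, write $d_Q=\KL(Q\|P_X)$. The Donsker--Varadhan inequality $u\mu_Q\le d_Q+\ln\E e^{uX}$ gives $\mu_Q^2\le2\sigma_*^2d_Q$ when $\sigma_*<\infty$. In the other direction, the law $Q\propto e^{ux}\one_{\{|x|\le n\}}P_X$ satisfies $\ln\E[e^{uX};|X|\le n]=u\mu_Q-d_Q$. Letting $n\to\infty$ shows that, in all cases,
\begin{equation}\label{eq:dual}
\sigma_*^2=\sup\{\mu_Q^2/(2d_Q):\ \mu_Q\ne0,\ \rho=dQ/dP_X\text{ bounded}\}.
\end{equation}
For such a $Q$ and small $\lambda>0$, define a flag $Z\in\{0,1\}$ by $\Prb(Z=1|X)=\lambda\rho(X)$. The estimate $\mu_QZ$ has distortion $\sigma^2-\lambda\mu_Q^2$, and
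\[
I(X;Z)=\lambda d_Q+(1-\lambda)\,\KL\Big(\frac{P_X-\lambda Q}{1-\lambda}\Big\|P_X\Big)=\lambda d_Q+O(\lambda^2).
\]

Suppose that $\sigma_*<\infty$. Applying $\mu_Q^2\le2\sigma_*^2d_Q$ to the posterior of $X$ given $U$ yields $\sigma^2-\E(X-U)^2\le\E[\E[X|U]^2]\le2\sigma_*^2I(X;U)$. Together with the flag and~\eqref{eq:dual}, this gives $R_X(\sigma^2-\Delta)\sim\Delta/(2\sigma_*^2)$. Theorem~\ref{th:slope}(a) with $c=0$ finishes this case.

Suppose that $\sigma_*=\infty$. Since $I(\gamma)\sim\gamma\sigma^2/2$, we must show that $R_X(\mmse(\gamma))=o(\gamma)$. We discard the small outputs of the test channel, and use a flag to make up for the lost gain. Fix $b>0$ and a law $Q$ as in~\eqref{eq:dual}. We have $|f(y)q(y)|=|\E[X(\varphi(y-A)-\varphi(y))]|\le\eps\sigma^2$. By~\eqref{eq:jensen}, there is then a constant $C_b>0$ with $\E[f(Y)^2;|Y|\le b]\le C_b\gamma$ for small $\gamma$. Take $\lambda=2C_b\gamma/\mu_Q^2$, let $Z$ and $Y$ be conditionally independent given $X$, and put
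\[
Y'=Y\one_{\{|Y|>b\}},\qquad U=f(Y)\one_{\{|Y|>b\}}+\mu_QZ .
\]
Expanding the square, and using $\E[|f(Y)|Z]\le\lambda\|\rho\|_\infty\sqrt{G(\gamma)}=o(\gamma)$, we get
\[
\sigma^2-\E(X-U)^2\ge G(\gamma)-C_b\gamma+\lambda\mu_Q^2-o(\gamma)\ge G(\gamma)
\]
for small $\gamma$. Since $U$ is a function of $(Y',Z)$, it follows that $R_X(\mmse(\gamma))\le I(X;Y')+I(X;Z)$.

Let $k_b(a)$ be the divergence between the laws of $Y'$ for the inputs $A=a$ and $A=0$. By data processing, $k_b(a)\le a^2/2$. Put $N'=N\one_{\{|N|>b\}}$. As $a\to0$, we have $(\Lambda_a(N)-1)/a\to N$ in $L^2$, and $\E[N|N']=N'$. Bounding $k_b$ by the $\chi^2$-divergence therefore gives
\[
k_b(a)\le\E\big[\E[\Lambda_a(N)-1|N']^2\big]=\big(\E[N^2;|N|>b]+o(1)\big)a^2 .
\]
By~\eqref{eq:golden}, $I(X;Y')\le\E k_b(A)$. Since $k_b(A)/\gamma\le X^2/2$, the reverse Fatou lemma yields
\[
\limsup_{\gamma\to0}\frac{R_X(\mmse(\gamma))}\gamma\le\sigma^2\E[N^2;|N|>b]+2C_b\frac{d_Q}{\mu_Q^2}.
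\]
By~\eqref{eq:dual}, the infimum of the last term over $Q$ is zero. Letting $b\to\infty$ proves (a).

\emph{Part (b).} By Theorem~\ref{th:eff}, $I(\gamma)\sim\alpha\ell\,p(t_\gamma)/(2-\alpha)$. The monotone density theorem, applied to~\eqref{eq:immse}, gives
\[
\mmse(\gamma)\sim\frac{\alpha I(\gamma)}\gamma\sim\frac\alpha{2-\alpha}\,t_\gamma^2p(t_\gamma)\to\infty .
\]
Hence~\eqref{eq:chain} gives $R_X(\mmse(\gamma))\ge(1-\alpha/2-o(1))I(\gamma)$.

For the reverse bound, fix $0<\eta<1$ and let $t=(1-\eta)t_\gamma$. Use the test channel that outputs an erasure if $|X|\le t$, and $Y$ otherwise. Reproduce these outputs by $0$ and $Y/\eps$, respectively. The distortion is
\[
W(t)-t^2p(t)+p(t)/\gamma\sim\frac\alpha{2-\alpha}t^2p(t)\sim(1-\eta)^{2-\alpha}\mmse(\gamma),
\]
which is eventually below $\mmse(\gamma)$. In~\eqref{eq:golden}, let $Q$ be the erasure with probability $1-p(t)$, and $\mathcal C$ otherwise. Write $h_2$ for the binary entropy. By~\eqref{eq:cauchy}, \eqref{eq:far} and Karamata's theorem, the rate is at most
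\[
h_2(p(t))+O(p(t)\ln\ell)\sim\frac{\alpha\ell}2p(t)\sim(1-\eta)^{-\alpha}\Big(1-\frac\alpha2\Big)I(\gamma).
\]
Letting $\eta\to0$ proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:lin}]
We have $G_{\rm lin}(\gamma)\sim\sigma^4\gamma$ and $1/\mmse(k\gamma)-1/\sigma^2\sim G(k\gamma)/\sigma^4$. So (ii) and (iii) are each equivalent to $G(\gamma)\sim\sigma^4\gamma$. By Theorem~\ref{th:order} with $K=1$ and $c=0$, so is (i).
\end{IEEEproof}

\begin{thebibliography}{14}

\bibitem{zamir} R.~Zamir, ``The rate loss in the Wyner--Ziv problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~2073--2084, 1996.

\bibitem{lb} L.~Lastras and T.~Berger, ``All sources are nearly successively refinable,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~3, pp.~918--926, 2001.

\bibitem{hop} A.~Harbuzova, O.~Ordentlich, and Y.~Polyanskiy, ``Price of metric universality in vector quantization is at most 0.11 bit,'' arXiv:2602.05790, 2026.

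\bibitem{oz} J.~\O stergaard and R.~Zamir, ``Incremental refinement using a Gaussian test channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011; arXiv:1105.4989.

\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

\bibitem{oez} J.~\O stergaard, U.~Erez, and R.~Zamir, ``Incremental refinements and multiple descriptions with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022; arXiv:2011.02747.

\bibitem{wgv} Y.~Wu, D.~Guo, and S.~Verd\'u, ``Derivative of mutual information at zero SNR: The Gaussian-noise case,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, pp.~7307--7312, 2011.

\bibitem{gwsv} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp.~2371--2385, 2011. Statements are cited from arXiv:1004.3332.

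\bibitem{dj} D.~L. Donoho and I.~M. Johnstone, ``Minimax risk over $\ell_p$-balls for $\ell_q$-error,'' \emph{Probab. Theory Related Fields}, vol.~99, pp.~277--303, 1994.

\bibitem{bcg} S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, ``Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem,'' \emph{Ann. Probab.}, vol.~41, no.~4, pp.~2479--2512, 2013.

\bibitem{wv} Y.~Wu and S.~Verd\'u, ``Functional properties of minimum mean-square error and mutual information,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp.~1289--1301, 2012.

\bibitem{bgt} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{verdu} S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, pp.~1019--1030, 1990.

\bibitem{wg} W.~Wang and D.~G\"und\"uz, ``Rate-distortion theory of Gaussian mixtures via posterior label sampling,'' arXiv:2610.15549, 2026.

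\end{thebibliography}

\end{document}
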